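# Exact Limits of Transient Synchronization in Linear Distributed Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative output regulation, the regulation errors of the agents should stay close to one another while they converge to zero. Seyboth, Ren and Allgöwer guarantee a decay rate for this disagreement when the agents are identical. We treat non-identical linear agents with known models, under the standard assumptions of cooperative output regulation, and optimize over all linear time-invariant distributed output feedback regulators on a given rooted directed graph. We determine exactly which decay rates are achievable and, for each of them, the infimum of the exponentially weighted synchronization energy caused by jumps in local states and disturbances. For right-invertible agents and a positive rate, the control part of this infimum has a closed form in terms of unstable zeros. In particular, consider right-invertible agents with scalar errors and full local information on a strongly connected graph. If control effort is not penalized, their disagreement can be made arbitrarily small for all jumps if and only if no two of them share an unstable zero. For identical agents, in contrast, coupling improves neither the best rate nor the infimal disagreement energy. With full local information, we also decide when the disagreement can be made identically zero.

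## I. Introduction

When one vehicle of a formation is disturbed, keeping the shape of the formation may matter more than returning to the reference at once. The other vehicles should then share the transient of the disturbed one. They may have different dynamics, they measure only local outputs, and they learn of the disturbance only through their neighbors. This paper determines how well a transient can be shared under these constraints.

### A. Related Work

Su and Huang [2] solve the cooperative output regulation problem with local regulators and a distributed observer. Seyboth, Ren and Allgöwer [1] add a coupling of the transient state components. Their main result [1, Theorem 4] guarantees a decay rate $\gamma$ for the synchronization error. It requires identical agents whose uncontrollable and unobservable modes all decay faster than $\gamma$. For non-identical agents of equal order on an undirected graph, they prove stability under a small-gain condition and note that the rate is no longer guaranteed [1, Theorem 5, Remark 3].

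Later results for non-identical agents give sufficient conditions for pole constraints [3], nonovershooting responses [4], and bounds on an $\mathcal H_2$ cost [5]. Almost output synchronization of right-invertible agents is obtained in [6]. That formulation does not ask for internal stability, which is the requirement that makes unstable zeros decisive here. For a single plant, the cost of unstable zeros was found by Qiu and Davison [7].

The closest work in method concerns decentralized $\mathcal H_2$ control. Shah and Parrilo [8] split the problem into one centralized problem for each agent and its descendants. Kashyap and Lessard [9] give explicit output feedback solutions for dynamically decoupled agents. These papers treat regular problems in which each agent has direct access to all its ancestors. Our problem is in general singular, contains exosystems, allows communication only between neighbors, and imposes different decay rates on the state and on the output.

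We use the splitting of [8], [9] and three classical tools: the geometric criterion for output stabilization [10], [11], the dissipation inequality [12], and the transformation of the disturbance matrix from singular $\mathcal H_2$ theory [13].

### B. Contribution

First, Theorem 1 gives a necessary and sufficient condition for a decay rate to be achievable, and the infimum of the synchronization energy at that rate. It uses only the basic Assumptions 1–5 of [1]. The agents may differ in order, have unstable zeros, fail to be right invertible, and have slow uncontrollable or unobservable modes.

Second, Theorem 2 shows that identical agents can approach both limits without coupling when only the disagreement is penalized.

Third, Theorem 3 gives a closed form for the control cost of right-invertible agents. It shows that differences between the unstable zeros of the agents are what makes cooperation effective.

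Fourth, under full local information, Theorem 4 decides when the energy can be made exactly zero. The limits in Theorem 1 depend on the graph only through reachability, whereas exact synchronization also depends on distances.

### C. Outline

Section II fixes notation. Section III states the problem and an auxiliary lemma. Section IV contains the regulator and the main theorem. Sections V and VI treat identical and non-identical agents, and Section VII concludes.

## II. Preliminaries

Fix a rate $\gamma\ge0$ and put $\|f\|_\gamma^2=\int_0^\infty e^{2\gamma t}|f(t)|^2dt$, where $|\cdot|$ is the Euclidean or Frobenius norm. A *Bohl function* is a finite linear combination of terms $t^ie^{\lambda t}$. It is *stable* if all its exponents satisfy $\operatorname{Re}\lambda<0$, and *fast* if they satisfy $\operatorname{Re}\lambda<-\gamma$. Thus a Bohl function $f$ is fast if and only if $\|f\|_\gamma<\infty$. A square matrix $A$ is fast if $e^{At}$ is fast.

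We often split a Bohl trajectory of a linear time-invariant system according to its exponents. Each part is again a trajectory and satisfies every constant linear constraint that the whole trajectory satisfies.

## III. Problem Setup

### A. Agent Models and External Signals

We use the model of [1]. For $k\in\mathcal N=\{1,\dots,N\}$, $N\ge2$,

$$
\begin{aligned}
\dot x_k&=A_kx_k+B_ku_k+B^g_kd^g+B^\ell_kd_k,\\
y_k&=C_kx_k+D_ku_k+D^g_kd^g+D^\ell_kd_k,\\
e_k&=C^e_kx_k+D^e_ku_k+D^{eg}_kd^g+D^{e\ell}_kd_k .
\end{aligned}\tag{1}
$$

Here $y_k$ is measured and $e_k$ is the regulation error. The global and local external signals obey $\dot d^g=S^gd^g$ and $\dot d_k=S_kd_k$, where $S^g$ and $S_k$ have their eigenvalues in the closed right half plane. We write $\xi_k=(x_k,d_k)$ and

$$
\bar A_k=\begin{bmatrix}A_k&B_k^\ell\\0&S_k\end{bmatrix},\quad
\bar B_k=\begin{bmatrix}B_k\\0\end{bmatrix},\quad
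\bar C_k=[\,C_k\;\;D_k^\ell\,],\quad
\bar C^e_k=[\,C^e_k\;\;D_k^{e\ell}\,].
$$

Let $\mathcal R_k$ be the controllable subspace of $(A_k,B_k)$ and $\mathcal U_k$ the unobservable subspace of $(A_k,C_k)$.

### B. Information Structure

Agent $k$ receives information from its neighbors $\mathcal N_k$ in a directed graph. Let $\mathcal D_j$ consist of $j$ and all nodes reachable from $j$. Node $j$ is a *root* if $\mathcal D_j=\mathcal N$. As in [1], a distributed regulator is a finite-dimensional system

$$
\dot z_k=\sum_{j\in\mathcal N_k\cup\{k\}}(A^c_{kj}z_j+B^c_{kj}y_j),\qquad
u_k=\sum_{j\in\mathcal N_k\cup\{k\}}(C^c_{kj}z_j+D^c_{kj}y_j)\tag{2}
$$

whose interconnection with (1) is well posed.

### C. The Transient Synchronization Problem

The synchronization error is $e^s=We=\sum_kW_ke_k$, where each $W_k$ has full column rank. The main case is $e_k\in\mathbb R^p$ and

$$W=W^0:=(I_N-\tfrac1N\mathbf 1\mathbf 1^{\mathsf T})\otimes I_p,$$

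which measures the deviations of the errors from their mean.

**Problem 1.** Find a regulator (2) with the following properties for all initial conditions of the agents, the regulator and the exosystems.

- **P1)** If all external signals vanish, then $x_k(t)\to0$ and $z_k(t)\to0$ for all $k$.
- **P2)** $e_k(t)\to0$ for all $k$.
- **P3)** $e^s$ is fast.

A rate says nothing about the size of the transient, so we also assign a cost. An *upset* of agent $j$ is an initial condition in which only $\xi_j(0)$ is nonzero. By linearity, it describes a jump of the local state or disturbance during steady operation. For a matrix $E$, let $J_j(E)$ be the sum of $\|e^s\|_\gamma^2$ over the upsets of agent $j$ given by the columns of $E$. Given matrices $E_1,\dots,E_N$, the *synchronization energy* of a regulator is

$$J=\sum_{j}J_j(E_j).$$

Superscripts $x$ and $d$, as in $E_j^x$ and $E_j^d$, denote the rows belonging to $x_j$ and $d_j$.

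### D. List of Assumptions

The following are Assumptions 1–5 of [1].

**Assumption 1.** Each pair $(A_k,B_k)$ is stabilizable.

**Assumption 2.** Each pair $(\bar A_k,\bar C_k)$ is detectable.

**Assumption 3.** The signal $d^g$ is part of $y_1$.

**Assumption 4.** For each $k$, the following regulator equations are solvable:

$$
\begin{aligned}
\Pi^g_kS^g&=A_k\Pi_k^g+B_k\Gamma_k^g+B_k^g,&0&=C^e_k\Pi^g_k+D^e_k\Gamma^g_k+D_k^{eg},\\
\Pi^\ell_kS_k&=A_k\Pi_k^\ell+B_k\Gamma_k^\ell+B_k^\ell,&0&=C^e_k\Pi^\ell_k+D^e_k\Gamma^\ell_k+D_k^{e\ell}.
\end{aligned}
$$

**Assumption 5.** Node 1 is a root.

### E. Optimal Control with Slow Hidden Modes

Consider $\dot x=Ax+Bu$, $q=Cx+Du$, with $(A,B)$ stabilizable. A trajectory is *admissible* if $(x,u)$ is a stable Bohl function and $q$ is fast. Let $\mathcal V$ be the space of initial states of admissible trajectories with $q\equiv0$, and let $V$ be a basis matrix of $\mathcal V$. This is the largest stabilizable output-nulling subspace. It does not depend on $\gamma$ and can be computed by standard algorithms [11].

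**Lemma 1.** *The following are equivalent.*

(a) *An admissible trajectory starts at every state.*

(b) *$[\,\lambda I-A\;\;B\;\;V\,]$ has full row rank whenever $\operatorname{Re}\lambda\ge-\gamma$.*

*If they hold, the conditions*

$$XV=0,\qquad 2x^{\mathsf T}X(Ax+\gamma x+Bu)+|Cx+Du|^2\ge0\quad\text{for all }x,u\tag{3}$$

*have a greatest symmetric solution $X$, and $x_0^{\mathsf T}Xx_0$ is the infimum of $\|q\|_\gamma^2$ over the admissible trajectories from $x_0$. For each $\delta>0$ there is a feedback $u=-Fx$ with $A-BF$ Hurwitz whose output is fast, satisfies $\|q\|^2_\gamma\le x_0^{\mathsf T}(X+\delta I)x_0$, and vanishes for $x_0\in\mathcal V$. If $\gamma=0$, omitting the condition $XV=0$ does not change $X$.*

*Proof.* Suppose (a) holds. Let $h$ be a row vector with $hA=\lambda h$, $hB=0$, $hV=0$ and $\operatorname{Re}\lambda\ge-\gamma$. Split an admissible trajectory into its fast part and a remainder. The remainder has zero output and therefore lies in $\mathcal V$. Hence $hx(t)=e^{\lambda t}hx_0$ is fast for every $x_0$, which forces $h=0$. This proves (b).

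Suppose (b) holds. Admissible trajectories with $q\equiv0$ stay in $\mathcal V$. So there is $F_1$ with $(A-BF_1)\mathcal V\subset\mathcal V$ and $(C-DF_1)\mathcal V=0$. Along these trajectories $u=-F_1x+Uw$, where the columns of $U$ span $\{u:Bu\in\mathcal V,\ Du=0\}$. The pair $((A-BF_1)|_{\mathcal V},BU)$ is therefore stabilizable, and we may choose $F_1$ so that $(A-BF_1)|_{\mathcal V}$ is also Hurwitz.

After the substitution $u=-F_1x+v$, the system induces a quotient system with state $\pi x\in\mathbb R^n/\mathcal V$, input $v$ and output $q$. By (b), it has no uncontrollable eigenvalue with $\operatorname{Re}\lambda\ge-\gamma$. For $\tau>0$, consider the regular linear-quadratic problem with cost $\|q\|_\gamma^2+\tau\|\pi x\|_\gamma^2+\tau\|v\|_\gamma^2$. It has a Riccati solution $X_\tau$ and an optimal gain $F_\tau$ that makes the quotient fast. The feedback $F=F_1+F_\tau\pi$ makes $A-BF$ Hurwitz, and its output is fast and vanishes for $x_0\in\mathcal V$. This proves (a).

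As $\tau\downarrow0$, the matrices $\pi^{\mathsf T}X_\tau\pi$ decrease to some $X\ge0$. Passing to the limit in their dissipation inequalities gives (3). Now let $X'$ be any symmetric solution of (3). Along an admissible trajectory, $e^{2\gamma t}x^{\mathsf T}X'x\to0$, because the part of $x$ that is not fast lies in $\mathcal V$. For $\gamma=0$ this holds without $X'V=0$. Multiplying (3) by $e^{2\gamma t}$ and integrating gives $x_0^{\mathsf T}X'x_0\le\|q\|_\gamma^2$. The feedback $F$ achieves $\|q\|_\gamma^2\le x_0^{\mathsf T}\pi^{\mathsf T}X_\tau\pi x_0$. The remaining claims follow as $\tau\downarrow0$. ∎

### F. The Downstream Systems

Let $\Sigma_j$ consist of the agents in $\mathcal D_j$, with all external signals except $d_j$ set to zero and with $x_k$ restricted to $\mathcal R_k$ for $k\ne j$. Its state $\chi$ lies in

$$\mathcal X_j=\mathbb R^{\dim x_j}\oplus\bigoplus_{k\in\mathcal D_j\setminus\{j\}}\mathcal R_k,$$

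and $\iota_j$ denotes the embedding of the first summand. Its input is $(u_k)_{k\in\mathcal D_j}$. Its output is $We$, where $e_k=0$ for $k\notin\mathcal D_j$. The notions of Section III-E always refer to $d_j=0$. We write $\mathbf A_j,\mathbf B_j,V_j,X_j$ for the corresponding matrices.

A *steady state* of $\Sigma_j$ is a pair $(\Pi,\Gamma)$ such that the state $\Pi d_j$ and the input $\Gamma d_j$ form a trajectory with $e=0$ for every solution $d_j$ of the exosystem. These are the regulator equations of $\Sigma_j$. The matrices $\Pi$ form an affine space $\mathcal P_j$, which contains $\iota_j\Pi_j^\ell$.

**Definition 1.** A number $\lambda$ is a *blind mode* of agent $j$ if $C^e_j$ does not vanish on the generalized $\lambda$-eigenspace of $A_j|_{\mathcal U_j}$. It is a *rigid mode* of agent $j$ if $[\,\lambda I-\mathbf A_j\;\;\mathbf B_j\;\;V_j\,]$ does not have full row rank. With $\min\emptyset=\infty$, put

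$$\gamma^*=\min\{-\operatorname{Re}\lambda:\ \lambda\text{ is a blind or rigid mode of some agent}\}.$$

A blind mode affects the error but cannot be measured. A rigid mode is an uncontrollable mode that the agent and its descendants cannot hide from $e^s$. Assumptions 1 and 2 give $\gamma^*>0$.

## IV. The Distributed Regulator

We first make three preparations for the case $\gamma<\gamma^*$.

*Reduction.* The spectral subspace of $A_k|_{\mathcal U_k}$ for $\operatorname{Re}\lambda\ge-\gamma$ is stable and is annihilated by $C_k$ and $C_k^e$. We factor it out. This changes neither $y$, $e$ and $J$ nor the validity of P1–P3. Assumptions 1–5 persist. So does property (a) of each $\Sigma_j$, because admissible trajectories project to admissible trajectories.

The unobservable subspace of $(\bar A_k,\bar C_k)$ is stable and hence equals $\mathcal U_k\times\{0\}$. After the reduction, $(\bar A_k+\gamma I,\bar C_k)$ is therefore detectable. The cost formula and the regulator below refer to the reduced agents.

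*Observers.* Apply Lemma 1 with rate zero to $((\bar A_j+\gamma I)^{\mathsf T},\bar C_j^{\mathsf T},E_j^{\mathsf T},0)$. It gives a greatest symmetric solution $Y_j$ of

$$\bar C_jY=0,\qquad(\bar A_j+\gamma I)Y+Y(\bar A_j+\gamma I)^{\mathsf T}+E_jE_j^{\mathsf T}\ge0.\tag{4}$$

For $Y=Y_j$, factor the left side of this inequality as $Q_jQ_j^{\mathsf T}$. The lemma also gives gains $L_j$ for which $A_L=\bar A_j+\gamma I-L_j\bar C_j$ is Hurwitz and the controllability Gramian $P$ of $(A_L,E_j)$ is arbitrarily close to $Y_j$. Since $\bar C_jY_j=0$, the Lyapunov equation shows that $P-Y_j$ is the Gramian of $(A_L,Q_j)$. Thus, for any $\delta'>0$, we can achieve

$$\bar A_j-L_j\bar C_j\ \text{ fast},\qquad\|e^{(\bar A_j-L_j\bar C_j)t}Q_j\|_\gamma\le\delta'.\tag{5}$$

*Channels.* Choose $\mu>\gamma$ with $S^g-\mu I$ fast, and $K_k$ with $(A_k-B_kK_k)|_{\mathcal R_k}$ fast. For $k\in\mathcal D_j\setminus\{j\}$, let $h_{jk}=\operatorname{dist}(j,k)-1$ and substitute in $\Sigma_j$

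$$u_k=-K_kx_k+v_k,\qquad v_k=(s+\mu)^{-h_{jk}}c_k.\tag{6}$$

The filter is realized as a chain of $h_{jk}$ first-order filters. We call the system from $c_k$ to $(x_k,u_k)$ the *channel* from $j$ to $k$. The resulting system $\Sigma_j^+$ is stabilizable. It has state $(\chi,\theta)$, where $\theta$ collects the filter states, and input $(u_j,(c_k)_k)$.

**Lemma 2.** *Every steady state of $\Sigma_j$ extends to one of $\Sigma_j^+$. If $\Sigma_j$ has property (a), then so does $\Sigma_j^+$, and its infimal cost from $(\chi,\theta)$ is $\chi^{\mathsf T}X_j\chi$.*

*Proof.* Write $h=h_{jk}$. Any smooth $v_k$ is produced by $c_k=(\frac d{dt}+\mu)^hv_k$, with a filter state that corresponds linearly and bijectively to $(v_k,\dots,v_k^{(h-1)})$. So the Bohl trajectories of the two systems correspond to one another. This proves the first claim and shows that the cost is at least $\chi^{\mathsf T}X_j\chi$.

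Now take an admissible trajectory of $\Sigma_j$ from $\chi$. To match the given $\theta$, we must change $v_k^{(i)}(0)$ by certain vectors $b_i$, $0\le i<h$. Choose functions $\varphi_i$, each a polynomial times $e^{-t}$, with $\varphi_i(t)=t^i/i!+O(t^h)$ as $t\to0$. Add $\sum_ib_i\kappa^{-i}\varphi_i(\kappa t)$ to $v_k$. For large $\kappa$, this correction is fast and has $\|\cdot\|_\gamma$-norm $O(\kappa^{-1/2})$. The same holds for its effect on $x_k$, $u_k$ and $e_k$, since $(A_k-B_kK_k)|_{\mathcal R_k}$ is fast. Let $\kappa\to\infty$. ∎

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $\gamma\ge0$. Problem 1 is solvable if and only if $\gamma<\gamma^*$. In that case, the infimum of $J$ over all its solutions is*

$$J^*=\sum_{j=1}^N\Big(\big|W_j\bar C^e_jY_j^{1/2}\big|^2+\min_{\Pi\in\mathcal P_j}\big|X_j^{1/2}(\iota_jQ_j^x-\Pi Q_j^d)\big|^2\Big).\tag{7}$$

*The following regulator solves Problem 1. Its energy is arbitrarily close to $J^*$ if first $\delta$ and then $\delta'$ are chosen small enough.*

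- *Fix a spanning tree rooted at node 1. Put $\hat d^g_1=d^g$ and, for a node $j$ with parent $i$,*
$$\dot{\hat d}{}^g_j=S^g\hat d^g_j+\mu(\hat d_i^g-\hat d_j^g).$$
- *For each $j$ and $k\in\mathcal D_j\setminus\{j\}$, agent $j$ sends a command $c^j_k$ along a shortest path to $k$. Each interior node of the path passes it through one filter $1/(s+\mu)$. Let $v_k$ be the sum of the signals that arrive at their destination $k$.*
- *Agent $j$ runs $\dot p_j=(A_j-B_jK_j)p_j+B_jv_j$ on $\mathcal R_j$. It also runs a replica of all channels of $\Sigma_j^+$, driven by its own commands $c^j=(c_k^j)_k$. Let $r_j$ be the state of this replica.*
- *With $L_j$ as in (5), agent $j$ runs the following observer with state $\hat\xi_j=(\hat x_j,\hat d_j)$:*
$$
\begin{aligned}
\dot{\hat\xi}_j&=\bar A_j\hat\xi_j+\bar B_ja_j+L_j(y_j^\circ-\bar C_j\hat\xi_j),\\
y_j^\circ&=y_j-D_ju_j-C_jp_j-(C_j\Pi_j^g+D_j^g)\hat d_j^g .
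\end{aligned}
$$
- *Extend a minimizer in (7) to a steady state $(\Pi_j^+,\Gamma_j^+)$ of $\Sigma_j^+$. Take $F_j$ from Lemma 1 for $\Sigma_j^+$ with tolerance $\delta$, and apply*
$$
\begin{aligned}
(a_j,c^j)&=-F_j\big((\hat x_j,r_j)-\Pi_j^+\hat d_j\big)+\Gamma_j^+\hat d_j,\\
u_j&=a_j+\Gamma_j^g\hat d_j^g-K_jp_j+v_j .
\end{aligned}
$$

The minima in (7) are linear least-squares problems and are therefore attained.

*Proof. Step 1: necessity.* Take any solution of Problem 1. Write the closed loop, including the exosystems, as $\dot w=\mathcal Aw$, $e^s=\mathcal Cw$, and let $I_j$ embed $\xi_j$ into $w$. If $\bar C_j\xi=0$, then $y$ and $u$ vanish at the state $I_j\xi$. Hence

$$\mathcal AI_j\xi=I_j\bar A_j\xi,\qquad\mathcal CI_j\xi=W_j\bar C_j^e\xi\qquad(\xi\in\ker\bar C_j).\tag{8}$$

An upset $(x_0,0)$ with $x_0\in\mathcal U_j$ thus gives $e^s=W_jC_j^ee^{A_jt}x_0$. This function is fast and $W_j$ is injective, so every blind mode has real part less than $-\gamma$.

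Next consider an arbitrary upset $(x_0,d_0)$ of agent $j$. The agents outside $\mathcal D_j$ receive nothing from $\mathcal D_j$ and remain at rest. For $k\neq j$, the state $x_k$ remains in $\mathcal R_k$. The response is therefore a trajectory of $\Sigma_j$.

By P1, the closed loop without exosystems is Hurwitz and shares no eigenvalue with $S_j$. So the response is the sum of $(\Pi d_j,\Gamma d_j)$ and a stable Bohl function, with $\Pi,\Gamma$ independent of the upset. By P2, $(\Pi,\Gamma)$ is a steady state of $\Sigma_j$. By P3,

$$\text{the stable part is an admissible trajectory of }\Sigma_j\text{ from }\iota_jx_0-\Pi d_0\text{ with output }e^s.\tag{9}$$

Taking $d_0=0$ gives an admissible trajectory from every state $\iota_jx_0$. The other summands of $\mathcal X_j$ are controllable, so $\Sigma_j$ has property (a). By Lemma 1, every rigid mode has real part less than $-\gamma$. Hence $\gamma<\gamma^*$.

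*Step 2: lower bound.* From now on $\gamma<\gamma^*$ and the agents are reduced. Statements (8) and (9) hold for them as well. For any solution of Problem 1, the function $\Phi(t)=\mathcal Ce^{(\mathcal A+\gamma I)t}I_j$ decays exponentially, and $J_j(E)=\int_0^\infty|\Phi E|^2dt$. The columns of $Y_j$ lie in $\ker\bar C_j$, so (8) and the definition of $Q_j$ give

$$\tfrac d{dt}\operatorname{tr}(\Phi Y_j\Phi^{\mathsf T})=|\Phi Q_j|^2-|\Phi E_j|^2 .$$

Integrating, and using (8) again at $t=0$, we obtain

$$J_j(E_j)=\big|W_j\bar C_j^eY_j^{1/2}\big|^2+J_j(Q_j).\tag{10}$$

By (9) and Lemma 1, $J_j(Q_j)\ge|X_j^{1/2}(\iota_jQ^x_j-\Pi Q_j^d)|^2$ for some $\Pi\in\mathcal P_j$. Thus $J\ge J^*$.

*Step 3: the regulator solves Problem 1.* Every signal that it uses is local or comes from a neighbor, and there is no algebraic loop. So it has the form (2).

Let $x_k^j$ and $u_k^j$ be agent $j$'s replicas of $x_k$ and $u_k$. Let $\Delta$ collect the errors $d^g-\hat d_k^g$, the differences between the filter states and their replicas, and the differences $p_k-\sum_jx_k^j$. Here the sum runs over all $j\ne k$ with $k\in\mathcal D_j$. Each chain of filters receives the same command as its replica. Hence $\Delta$ obeys an autonomous block triangular system with diagonal blocks $S^g-\mu I$, $-\mu I$ and $(A_k-B_kK_k)|_{\mathcal R_k}$. In particular, $\Delta$ is fast.

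Write $\doteq$ for equality up to a linear function of $\Delta$. Put $x_j^\circ=x_j-p_j-\Pi_j^gd^g$ and $\xi_j^\circ=(x_j^\circ,d_j)$. Substituting the control law into (1) and using Assumption 4 gives

$$
\dot\xi_j^\circ\doteq\bar A_j\xi_j^\circ+\bar B_ja_j,\qquad
y_j^\circ\doteq\bar C_j\xi_j^\circ,\qquad
e_k\doteq\bar C_k^e\xi_k^\circ+D_k^ea_k+\sum_j(C_k^ex_k^j+D_k^eu_k^j).
$$

The observer error $\tilde\xi_j=\xi_j^\circ-\hat\xi_j$ therefore satisfies $\dot{\tilde\xi}_j\doteq(\bar A_j-L_j\bar C_j)\tilde\xi_j$ and is fast. Moreover, up to terms in $\Delta$, the pair $(x_j^\circ,r_j)$ obeys the equations of $\Sigma_j^+$ with input $(a_j,c^j)$, and $e$ is the sum of the errors of these $N$ systems.

Let $(A_j^+,B_j^+,C_j^+,D_j^+)$ be the matrices of $\Sigma_j^+$, and put $\varepsilon_j=(x_j^\circ,r_j)-\Pi_j^+d_j$. Since $(\Pi_j^+,\Gamma_j^+)$ is a steady state, $e$ is a linear function of the $\varepsilon_j$, the $\tilde\xi_j$ and $\Delta$. Furthermore,

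$$
\dot\varepsilon_j\doteq(A_j^+-B_j^+F_j)\varepsilon_j+R_j\tilde\xi_j,\qquad
e^s\doteq\sum_j\big((C_j^+-D_j^+F_j)\varepsilon_j+R_j'\tilde\xi_j\big),\tag{11}
$$

with matrices $R_j,R_j'$ that do not depend on the observer gains. The matrix $A_j^+-B_j^+F_j$ is Hurwitz, so $\varepsilon_j\to0$ and P2 holds. If the external signals vanish, all states are linear functions of the $\varepsilon_j$, the $\tilde\xi_j$ and $\Delta$, so P1 holds. Finally, $(C_j^+-D_j^+F_j)e^{(A_j^+-B_j^+F_j)t}$ is fast, and a convolution of fast functions is fast. This proves P3.

*Step 4: its energy.* By (10), it remains to evaluate $J_j(Q_j)$. For these upsets $\Delta\equiv0$, and $\varepsilon_i$ and $\tilde\xi_i$ vanish for $i\ne j$. Column by column,

$$\tilde\xi_j(t)=e^{(\bar A_j-L_j\bar C_j)t}Q_j,\qquad\varepsilon_j(0)=(\iota_jQ_j^x,0)-\Pi_j^+Q_j^d .$$

By Lemmas 1 and 2, the free response of (11) has energy at most the $j$th minimum in (7) plus $\delta|\varepsilon_j(0)|^2$. The map from $\tilde\xi_j$ to $e^s$ is a constant gain plus a convolution with a fast kernel. It is thus bounded in $\|\cdot\|_\gamma$, with a bound independent of $L_j$. By (5), the forced response tends to zero as $\delta'\to0$ for fixed $\delta$. This completes the proof. ∎

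**Remark 1.** Assumptions 1′ and 2′ of [1] exclude all uncontrollable and unobservable modes with $\operatorname{Re}\lambda\ge-\gamma$, so they imply $\gamma<\gamma^*$. To synchronize the transient state components as in [1], append $x_k-\Pi_k^gd^g-\Pi_k^\ell d_k$ to $e_k$. Theorem 1 thus contains the solvability assertion of [1, Theorem 4]. Control effort can be penalized by appending $u_k-\Gamma_k^gd^g-\Gamma_k^\ell d_k$ to $e_k$ and adding rows to $W$.

**Remark 2.** The graph enters $\gamma^*$ and $J^*$ only through the sets $\mathcal D_j$. On a strongly connected graph, both equal their centralized values.

At the other extreme, call a regulator *uncoupled* if the agents exchange only estimates of $d^g$ that are generated from $d^g$ alone. An upset then moves only one agent. With every $\mathcal D_j$ replaced by $\{j\}$, Steps 1 and 2 apply to uncoupled regulators, and the construction is uncoupled. The theorem then gives the exact limits for this class.

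**Remark 3.** The regulator has higher order than that of [1], since each agent carries a model of its descendants. It needs exact models and knowledge of the graph, and its gains may grow without bound as $J\to J^*$. We make no claim about the smaller class of static diffusive couplings.

**Example 1.** Let $W=W^0$ and $y_k=e_k=x_k\in\mathbb R$, without exosystems. Agent $j$ is unactuated, $\dot x_j=-\alpha x_j$ with $\alpha>0$, and the others obey $\dot x_k=u_k$. If $j$ is a root, then $\mathbf 1\in\operatorname{im}V_j$ and $\gamma^*=\infty$, although $e_j$ always decays at rate $\alpha$. If $j$ is not a root, then $-\alpha$ is a rigid mode and $\gamma^*=\alpha$. The threshold for uncoupled regulators is $\alpha$ in both cases.

## V. Limits of the Transient Behavior: Identical Agents

Coordination problems for identical agents often reduce to a problem for one agent; see [14] for another instance. Here the reduction makes coupling unnecessary.

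**Theorem 2.** *Suppose that Assumptions 1–5 hold, $W=W^0$, and $(A_k,B_k,C_k^e,D_k^e)$ does not depend on $k$. For $0\le\gamma<\gamma^*$, there are uncoupled regulators that solve Problem 1 with $J$ arbitrarily close to $J^*$.*

*Proof.* Take any solution of Problem 1 and its response to an upset of agent $j$. Put

$$x^\flat=x_j-\frac1{N-1}\sum_{k\ne j}x_k,$$

and define $u^\flat$ and $e^\flat$ likewise. This is a trajectory of agent $j$ alone, with the same initial state and the same $d_j$. The components of $e^s$ sum to zero, and $e^\flat=\frac N{N-1}e_j^s$. Hence

$$|e^s|^2\ge\Big(1+\frac1{N-1}\Big)|e_j^s|^2=\frac{N-1}N|e^\flat|^2=|W_je^\flat|^2 .$$

The new trajectory therefore splits into a steady state and an admissible trajectory of agent $j$ alone, and its cost is at most $\|e^s\|_\gamma^2$. The same holds for its projection to the reduced agent.

Using it in place of (9) in Steps 1 and 2, we obtain property (a) and the lower bound (7) with $\mathcal D_j$ replaced by $\{j\}$. By Remark 2, uncoupled regulators solve Problem 1 and approach this bound. ∎

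For identical agents, a coupling such as that of [1] may still save control effort, which $W^0$ does not measure.

## VI. Limits of the Transient Behavior: Non-identical Agents

### A. Right-Invertible Agents

Suppose that $e_k\in\mathbb R^p$ and that each transfer matrix from $u_k$ to $e_k$ has rank $p$. Consider the system $(A_k,B_k,C_k^e,D_k^e)$. Let $\mathcal V_k$ be its space $\mathcal V$ from Section III-E, and let $\mathcal V_k^*$ be its largest output-nulling subspace. Its strongly reachable subspace $\mathcal S_k$ is the limit of

$$\mathcal S^0=0,\qquad\mathcal S^{i+1}=\{A_kx+B_ku:\ x\in\mathcal S^i,\ C_k^ex+D_k^eu=0\}.\tag{12}$$

We use the following standard facts [11, Chapters 7 and 8]. One has $\mathcal V_k^*\cap\mathcal S_k\subset\mathcal V_k$. An output-nulling feedback induces a map on $\mathcal V_k^*/\mathcal V_k$ whose eigenvalues are the invariant zeros in the closed right half plane. We call these the *unstable zeros*. Right invertibility implies that $\mathcal V_k^*+\mathcal S_k$ is the whole state space and that $C^e_k\mathcal S_k+\operatorname{im}D_k^e=\mathbb R^p$.

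Let $T_k$ be a surjective matrix with kernel $\mathcal V_k+\mathcal S_k$. Suppose that $T_kx=0$ and $C_k^ex+D_k^eu=0$. Subtracting an output-nulling pair that keeps the $\mathcal V_k$-component of $x$ in $\mathcal V_k$, and using (12), we find $T_k(A_kx+B_ku)=0$. Hence there are matrices $Z_k,M_k$ with

$$T_k(A_kx+B_ku)=Z_kT_kx-M_k(C_k^ex+D_k^eu)\quad\text{for all }x,u.\tag{13}$$

By the facts above, the map $(x,u)\mapsto(T_kx,\,C^e_kx+D^e_ku)$ is onto. Also, $T_k$ maps $\mathcal V_k^*$ onto its range with kernel $\mathcal V_k$, so the eigenvalues of $Z_k$ are the unstable zeros.

The pair $(Z_k,M_k)$ is controllable. Otherwise $Z_k$ would have a left eigenvector $a$ with $aM_k=0$, and by (13) the vector $aT_k$ would contradict Assumption 1. For $\gamma>0$, define

$$G_{kl}=\int_0^\infty e^{-2\gamma t}e^{-Z_kt}M_kM_l^{\mathsf T}e^{-Z_l^{\mathsf T}t}dt .$$

Each $G_{kk}$ is positive definite. For an agent without unstable zeros, these matrices are empty.

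We also allow a weight $\rho\ge0$ on the common motion, by choosing $W$ such that

$$|We|^2=\min_{\eta\in\mathbb R^p}\Big(\sum_k|e_k-\eta|^2+\rho|\eta|^2\Big).\tag{14}$$

The case $\rho=0$ corresponds to $W^0$.

**Theorem 3.** *Suppose that Assumptions 1–5 hold, the agents are right invertible, $\gamma>0$, and $W$ satisfies (14). Then there are no rigid modes. Fix $j$, let $k,l$ range over $\mathcal D_j$, and put*

$$T=\operatorname{diag}(T_k),\quad G=[G_{kl}],\quad G^0=\operatorname{diag}(G_{kk}),\quad\nu_j=\rho+N-|\mathcal D_j|.$$

*Then $\chi^{\mathsf T}X_j\chi=(T\chi)^{\mathsf T}\Xi_j(T\chi)$ for all $\chi\in\mathcal X_j$, where*

$$\Xi_j=\lim_{\nu\downarrow\nu_j}\big(G^0+G/\nu\big)^{-1}.\tag{15}$$

*Proof.* We drop the restrictions $x_k\in\mathcal R_k$ from $\Sigma_j$. Trajectories that start in $\mathcal X_j$ stay there, so it suffices to prove property (a) and the cost formula for this larger system. Its space $\mathcal V$ contains every $\mathcal V_k$.

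*No rigid modes.* Let $h=(h_k)$ be a left null vector in test (b) at some $\lambda$. If $h\neq0$, then $\operatorname{Re}\lambda<0$ by Assumption 1. Each $h_k$ annihilates $\mathcal V_k$ and $\mathcal R_k\supset\mathcal S_k$, so $h_k=a_kT_k$ for some row vector $a_k$. Equation (13) and surjectivity give $a_kZ_k=\lambda a_k$. Since $Z_k$ has no stable eigenvalue, every $a_k$ vanishes, a contradiction. Thus (b) holds. Let $X$ be the greatest solution of (3).

*Reduction to the zeros.* Let $(x,u)$ be a state and input of agent $k$, padded with zeros, such that $Xx=0$ and $C_k^ex+D_k^eu=0$. The nonnegative quadratic form in (3) vanishes at this point. So does its gradient with respect to the state, which gives $X(A_kx+B_ku)=0$. By induction on (12), $X$ annihilates $\mathcal S_k$. It also annihilates $\mathcal V_k$. Hence $X=T^{\mathsf T}\Xi T$ for a symmetric matrix $\Xi$.

By (13) and surjectivity, $\Xi$ satisfies the inequality in (3) for the system

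$$\dot\zeta_k=Z_k\zeta_k-M_ke_k\qquad(k\in\mathcal D_j),\tag{16}$$

with free input $e$ and output $We$. For a stable Bohl input, the solution of (16) is stable if and only if

$$\zeta_k(0)=\int_0^\infty e^{-Z_kt}M_ke_k(t)\,dt\qquad(k\in\mathcal D_j).\tag{17}$$

In that case $\zeta_k(t)=\int_t^\infty e^{Z_k(t-\tau)}M_ke_k(\tau)\,d\tau$, which is fast if $e$ is fast.

*A minimum-norm problem.* Fix $\zeta=\zeta(0)$ and write $e_k=f_k+\eta$ for $k\in\mathcal D_j$. By (14), $|We|^2$ is the minimum of $\sum_k|f_k|^2+\nu_j|\eta|^2$ over these decompositions.

For $\nu>0$, minimize $\sum_k\|f_k\|_\gamma^2+\nu\|\eta\|_\gamma^2$ subject to (17). The Gram matrix of the constraints is $G^0+G/\nu$, so the minimum is

$$m(\nu)=\zeta^{\mathsf T}(G^0+G/\nu)^{-1}\zeta .$$

With $b=(G^0+G/\nu)^{-1}\zeta$, the minimizers are

$$f_k=e^{-2\gamma t}M_k^{\mathsf T}e^{-Z_k^{\mathsf T}t}b_k,\qquad\eta=\nu^{-1}\sum_kf_k .$$

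They are fast because $\gamma>0$. Integrating the inequality for $\Xi$ along this trajectory of (16) gives $\zeta^{\mathsf T}\Xi\zeta\le m(\nu)$ for every $\nu>\nu_j$. Thus $\Xi\le\Xi_j$.

*The reverse inequality.* Along any admissible trajectory of the agents, $\zeta_k=T_kx_k$ satisfies (16) and (17). Let $\eta$ be the pointwise minimizer in (14). If $\nu_j>0$, then $(f,\eta)$ is feasible in the problem above, and so $\|We\|_\gamma^2\ge m(\nu_j)$.

If $\nu_j=0$, then $\eta$ is stable but need not be fast. Its contribution to (17) lies in the controllable subspace of $(\operatorname{diag}(Z_k),\operatorname{stack}(M_k))$, which is $\operatorname{im}G$. Hence

$$\|We\|_\gamma^2\ge\min_b\,(\zeta-Gb)^{\mathsf T}(G^0)^{-1}(\zeta-Gb).\tag{18}$$

The least value of $\|\eta\|_\gamma^2$ that produces the contribution $Gb$ is $b^{\mathsf T}Gb$. So $m(\nu)$ is the minimum in (18) with $\nu\,b^{\mathsf T}Gb$ added to the objective, and it converges to the right side of (18) as $\nu\downarrow0$. In both cases Lemma 1 gives $\Xi\ge\Xi_j$. ∎

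We speak of *full local information* if $y_k=\xi_k$ for $k\ne1$ and $y_1=(\xi_1,d^g)$. There are then no blind modes, $Y_k=0$, and we may take $Q_k=E_k$.

**Corollary 1.** *In Theorem 3, suppose in addition full local information, $W=W^0$, and $E_k=I$ for all $k$. Then $\gamma^*=\infty$. Moreover, $J^*=0$ if and only if both of the following hold.*

1. *Every agent with an unstable zero is a root.*
2. *The pair $(\operatorname{diag}(Z_k),\operatorname{stack}(M_k))$, $k\in\mathcal N$, is controllable. For $p=1$, this means that no two agents share an unstable zero.*

*Every uncoupled solution of Problem 1 satisfies*

$$J\ge\Big(1-\frac1N\Big)\sum_j\operatorname{tr}(T_j^{\mathsf T}G_{jj}^{-1}T_j),$$

*and this bound is positive as soon as one agent has an unstable zero.*

*Proof.* By (7), $J^*=0$ if and only if $X_j\iota_j=0$ for all $j$. For sufficiency, take $\Pi=\iota_j\Pi_j^\ell$. Since $T_j$ is onto, this condition says that $\ker\Xi_j$ contains the $j$th block of the $\zeta$-space. The kernel is zero if $j$ is not a root. It equals $\operatorname{im}G$ if $j$ is a root, by (18). This gives the two conditions. The statement for $p=1$ follows from the Hautus test. The last claim follows from Remark 2 and (15) with $\mathcal D_j=\{j\}$ and $\nu_j=N-1$. ∎

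**Example 2.** On a strongly connected graph with full local information, let

$$\dot x_k=-x_k+u_k,\qquad e_k=(1+\beta_k)x_k-u_k-d_k,\qquad\dot d_k=0,$$

with $\beta_k>0$. The transfer functions are $(\beta_k-s)/(s+1)$. Take $\gamma>0$ and let the upsets be unit steps in the references $d_k$. Then $T_k=M_k=1$, $Z_k=\beta_k$, $\mathcal P_j=\{\iota_j/\beta_j\}$, and $G_{kl}=1/(\beta_k+\beta_l+2\gamma)$. If exactly $m_j$ agents have the zero $\beta_j$, then for $\rho=0$

$$J^*=\sum_j\Big(1-\frac1{m_j}\Big)\frac{2(\beta_j+\gamma)}{\beta_j^2}.$$

For uncoupled regulators, each $m_j$ is replaced by $N$. Thus coupling gains nothing if all zeros coincide, and it lowers the infimum to zero if they are distinct.

A weight on the common motion removes this discontinuity. For $N=2$ and $\rho>0$, formula (15) replaces the factor $1-1/m_j$ by

$$\frac{\rho(1+\rho)}{(1+\rho)^2-\sigma},\qquad\sigma=\frac{4(\beta_1+\gamma)(\beta_2+\gamma)}{(\beta_1+\beta_2+2\gamma)^2}.$$

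### B. Exact Synchronization

Even if $J^*=0$, the infimum need not be attained. The next result does not require right invertibility and holds for every $W$ as in Section III-C.

**Theorem 4.** *Suppose that Assumptions 1–5 hold with full local information, and that $0\le\gamma<\gamma^*$. Problem 1 has a solution with $J=0$ if and only if each $\Sigma_j^+$ has a steady state $(\Pi^+_j,\Gamma_j^+)$ for which the columns of*

$$(\iota_jE_j^x,0)-\Pi_j^+E_j^d\tag{19}$$

*lie in the space $\mathcal V$ of $\Sigma_j^+$.*

*Proof.* For necessity we use the familiar link between path length and relative degree. Consider an upset of agent $j$. We claim that, as $t\downarrow0$, the agents at distance at least $i\ge1$ from $j$ satisfy

$$x_k,z_k=O(t^i),\qquad u_k=O(t^{i-1}).$$

These agents form a linear system with zero initial state. It is driven by the signals $y_l,z_l$ of the agents at distance $i-1$. These signals are bounded for $i=1$ and are $O(t^{i-1})$ by induction for $i>1$. The claim follows.

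Hence $v_k=u_k+K_kx_k=O(t^{h_{jk}})$, and the response is a trajectory of $\Sigma_j^+$ with $\theta(0)=0$. Split it as in Step 1 into a steady state and a stable part. If $J=0$, the stable part has zero output for every column of $E_j$. Its initial states are the columns of (19), which therefore lie in $\mathcal V$.

For sufficiency, use the regulator of Theorem 1 with the given steady states, and replace the observer by

$$\hat\xi_j=(x_j-p_j-\Pi_j^g\hat d_j^g,\;d_j).$$

The regulator still has the form (2), and $\tilde\xi_j$ is now a linear function of $\Delta$. Step 3 gives P1–P3. For the upsets in $E_j$, we have $\Delta\equiv0$, $\varepsilon_i\equiv0$ for $i\neq j$, and $\varepsilon_j(0)\in\mathcal V$. By (11) and Lemma 1, $e^s\equiv0$. ∎

**Example 3.** Let agent 1 be a chain of $n$ integrators, $e_1^{(n)}=u_1$, and let the other agents obey $\dot e_k=u_k$. Take $W=W^0$, $\gamma>0$, and full local information. The only upset is a unit jump in $e_1^{(m)}$, where $1\le m<n$. There are no zeros, so $J^*=0$ on every graph rooted at node 1.

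Exact synchronization requires $u_k=\dot e_1$ for $k\neq1$. This signal vanishes to order exactly $m-1$ at $t=0$. A channel starting at rest can produce it if and only if $h_{1k}\le m-1$. By Theorem 4, $J=0$ is attained if and only if every agent is within $m$ hops of agent 1.

## VII. Conclusion

For linear agents with known models and linear time-invariant distributed regulators, under Assumptions 1–5, the achievable decay rates of the synchronization error are exactly those below $\gamma^*$, and the infimal synchronization energy is given by (7). Both limits depend on the graph only through reachability. When only the disagreement is penalized, coupling improves neither limit for identical agents, while for non-identical agents it can improve both. Regulators of lower order and robustness to model errors are not addressed here.
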